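# The Price of a Second Set-Valued Literal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor of 2.18, how well an efficient rule learner can choose two set-valued literals at once. Sorting finds the single literal of largest FOIL gain exactly. For two literals and any fixed rational fraction $\rho$ of positive patterns, approximating the largest gain within any factor below $\Lambda=\ln(1/\rho)/(1-\rho)$ is NP-hard, while a randomized polynomial-time algorithm attains $2.18\Lambda$. The lower bound uses the 2026 hardness theorem for vertex cover; older results give $0.58\Lambda$. Both bounds extend to a general class of one-sided convex metrics. The Gini metric behaves very differently. On $N$ patterns it is NP-hard to approximate within $N^{1/2-\varepsilon}$, and $O(\sqrt N)$ is attainable.

## 1 Introduction

Rule learners such as RIPPER [4] build each rule greedily, one literal at a time. The IREP++ algorithm of Dain, Cunningham and Boyer [5] makes each step more powerful by allowing literals $f\in S$, where $S$ is any set of levels of a categorical feature. This is affordable because FOIL gain is "sortable": a best set is a prefix of the levels ordered by their positive rate. The proof in [5] is credited to Sudan. Similar results hold for impurity metrics [3], convex quality measures [10] and scan statistics [13].

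The natural next improvement is to choose a pair $f_1\in S\wedge f_2\in T$ in one step, so as to detect interactions that neither feature shows alone. In practice such products are sought by sorting each feature in turn [18]. Optimal conjunctions over an unbounded number of features are known to be NP-hard to find [11]. With two features and a linear metric, the problem is a variant of the cut norm. Alon and Naor [2] gave a constant-factor algorithm and constant-factor hardness for the cut norm, and Raghavendra and Steurer [17] found the Unique Games threshold of the associated bilinear problem. We know of no matching bounds for FOIL gain or Gini on general two-feature data.

We show that the cost of the second literal is governed by one number $\Lambda$, the ratio between the largest and smallest secant slopes of the metric above the prior. For FOIL gain this number grows without bound as the target becomes rare. Unless P = NP, no extension of sortability to pairs can therefore guarantee a fixed fraction of the best gain in polynomial time. We also identify the exact threshold for estimating the best gain, and show that Gini, which is just as sortable, is far harder on pairs.

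## 2 Algorithm Overview

A data set is a list of $N$ patterns, each with a boolean target and two categorical features having at most $m$ levels. During rule growing these are the patterns covered by the current rule. The *prior* $\rho\in(0,1)$ is the fraction that are positive.

Cell $(i,j)$ holds the $q_{ij}$ patterns with $f_1=i$ and $f_2=j$, of which $p_{ij}$ are positive. Its *surplus* is $D_{ij}=p_{ij}-\rho q_{ij}$. A pair of literals covers a *rectangle* $R=S\times T$, and $p(R)$, $q(R)$ and $D(R)$ denote sums over its cells. The complement of $R$ consists of the rectangles $R_1=S^c\times(\text{all levels})$ and $R_2=S\times T^c$. The total surplus is zero, so

$$D(R)+D(R_1)+D(R_2)=0.\tag{2.1}$$

We call a metric *admissible* if it has the form

$$\phi(R)=q(R)\,\psi\big(p(R)/q(R)\big),$$

where $\psi$ is continuous and convex on $[0,1]$, can be evaluated efficiently, and satisfies $\psi(0)\le0=\psi(\rho)<\psi(1)$. We set $\phi=0$ when $q=0$ and write OPT for $\max_R\phi(R)$.

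By convexity, the slope $s(t)=\psi(\rho+t)/t$ is non-negative and non-decreasing on $(0,1-\rho]$. Put

$$s_0=\lim_{t\downarrow0}s(t),\qquad s_1=s(1-\rho),\qquad \Lambda=s_1/s_0\in[1,\infty],$$

and let $s(t)=s_1$ for $t>1-\rho$. If $D(R)\le0$ then $\phi(R)\le0$. If $D(R)>0$ then

$$s_0D(R)\ \le\ \phi(R)=D(R)\,s\big(D(R)/q(R)\big)\ \le\ s_1D(R).\tag{2.2}$$

The base of the logarithm does not affect ratios, so we write FOIL gain with $\psi(r)=r\ln(r/\rho)$. Then $s_0=1$ and

$$\Lambda=\frac{\ln(1/\rho)}{1-\rho}\le1+\ln(1/\rho).$$

Algorithm 1 seeks a rectangle of large surplus. It uses the bilinear form

$$F_\ell(\sigma,\tau)=\frac14\sum_{i,j}D_{ij}(\sigma_0+\sigma_i)(\tau_0+\tau_j)+\ell\,\sigma_0\tau_0$$

in variables $\pm1$, where $0$ is an extra index. Let $K=1.783$, which exceeds Krivine's bound $\pi/(2\ln(1+\sqrt2))$ on Grothendieck's constant [9]. Given any bilinear form, the Alon–Naor algorithm [2] finds signs attaining at least $1/K$ of the maximum. It takes polynomial time and, after repetition, succeeds with probability 0.99.

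**Algorithm 1:** FindPair
**Input:** A data set with two categorical features
**Output:** A rectangle

```
(1) Best ← the empty rectangle
(2) foreach B in {1/N, 2/N, ..., N}
(3)     ℓ ← B/(3K − 1)
(4)     (σ, τ) ← ALONNAOR(F_ℓ)
(5)     R ← {i : σ_i = σ_0} × {j : τ_j = τ_0}
(6)     Best ← whichever of Best, R, R_1, R_2 has the largest surplus
(7) return Best
```

The algorithm never consults $\psi$. Our lower bound shows that, in the worst case, consulting it could save at most a constant factor.

## 3 Differences Between One Literal and Two

**3.1 Loss of the Sorted Order** For one feature, the points $(p,q)$ of all sets of levels lie in a polygon whose vertices are the prefixes and suffixes of the sorted order. A convex function of $(p,q)$ is maximized at one of these vertices [3, 10]. Admissible metrics are convex, and suffixes have no positive surplus, so every admissible metric is sortable. With two features the order of the rows depends on the chosen columns. This dependence is enough to encode a graph.

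**3.2 Hard Data Sets** Let $\rho=a/b$ for integers $0<a<b$, and let $G$ be a graph with $n$ vertices and a perfect matching $M$. Both features have the vertices of $G$ as their levels. Table 1 gives the cells, with $h=a(1-\rho)=\rho(b-a)$.

| Cell $(u,v)$ | Positive | Negative | Surplus |
|---|---|---|---|
| $u=v$ | $a$ | $0$ | $h$ |
| $uv$ an edge of $M$ | $0$ | $b-a$ | $-h$ |
| $uv$ any other edge | $a$ | $b-a$ | $0$ |
| otherwise | $0$ | $0$ | $0$ |

Table 1: The data set built from $G$ and $M$.

Every row and column has surplus zero. Hence the prior is $\rho$ and every single literal has gain zero. There are at most $bn^2$ patterns.

Rewarding diagonal cells is a familiar way to express independent sets as rectangles. The important cells here are those of the third kind, which contain pure noise. They leave the surplus unchanged, but they dilute any rectangle that covers them. An independent set avoids them and is paid for its surplus at rate $s_1$. If $G$ has no large independent set, every rectangle of large surplus is so diluted that it is paid at a rate near $s_0$.

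The surplus itself is easy to maximize on these data sets. All of the difficulty comes from the curvature of the metric.

## 4 Approximation Results

We say that OPT is *NP-hard within $c$* if it is NP-hard to distinguish $\mathrm{OPT}>c\theta$ from $\mathrm{OPT}\le\theta$, given a data set and a threshold $\theta>0$. This rules out both finding a rectangle within factor $c$ and estimating OPT within that factor, unless P = NP. For randomized algorithms the assumption is NP $\not\subseteq$ BPP. Table 2 collects the bounds.

| Metric | Prior | NP-hard within | Rectangle found within |
|---|---|---|---|
| Admissible, $\Lambda<\infty$ | fixed | every $c<\Lambda$ | $2.18\Lambda$ |
| Admissible, $\Lambda=\infty$ | fixed | every constant | |
| FOIL gain | part of the input | $(\ln N)^{1-\varepsilon}$ | $2.18(1+\ln N)$ |
| Gini | fixed | $m^{1-\varepsilon}$ and $N^{1/2-\varepsilon}$ | $3\min(m,\sqrt{20N})$ |

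Table 2: The best pair of set-valued literals. Priors are rational, $\varepsilon>0$ is any small constant, and the algorithms are randomized.

**4.1 Fixed Priors** The first two rows are proved in Appendices A and B. They show that an admissible metric has a constant-factor algorithm exactly when $s_0>0$, assuming NP $\not\subseteq$ BPP. For FOIL gain with one percent positive patterns, the best possible factor lies between 4.65 and 10.15.

The lower bound persists when a rectangle of maximum surplus is supplied with the input. By (2.2) that rectangle is within factor $\Lambda$, so in this setting $\Lambda$ is the exact threshold.

The reduction uses the independent set gap in a 2026 preprint [14], which Khot and Regev [8] had obtained under the Unique Games Conjecture. The earlier 2-to-2 Games Theorem, completed in [7], gives $(2-\sqrt2)\Lambda$ in place of $\Lambda$. The other rows of Table 2 do not need [14].

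**4.2 Rare Targets** Since $\rho\ge1/N$, Algorithm 1 always approximates FOIL gain within $2.18(1+\ln N)$. Appendix B shows that the exponent of the logarithm cannot be reduced.

**4.3 Choice of Metric** The authors of [5] tried Gini and preferred FOIL gain because it produced fewer rules. Appendix C shows that the two metrics also differ computationally. Gini is flat at the prior, so a heavily diluted rectangle earns almost nothing. Its optimum on our data sets then tracks the independence number within a constant factor. This holds even for balanced classes, where FOIL gain is approximable within 3.03.

**4.4 The Exact Threshold** If only the value of OPT is wanted, the remaining constant gap can be closed. Appendix D gives a semidefinite relaxation whose worst-case ratio $\Gamma$ is the exact threshold, for each fixed rational prior and admissible metric with $\Lambda<\infty$. This uses the Unique Games Theorem, also a 2026 preprint [15], and adapts Raghavendra's reduction [16] to a convex objective.

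## 5 Summary

Sortability does not extend to pairs of features, even approximately with a universal constant. The best attainable factor for FOIL gain lies between $\Lambda$ and $2.18\Lambda$, where $\Lambda=\ln(1/\rho)/(1-\rho)$. For Gini the optimal exponent of $N$ is $1/2$. These are worst-case statements under the complexity assumptions of Section 4. We have not determined the numerical value of $\Gamma$, nor whether a rectangle within factor $\Gamma+\varepsilon$ can be found efficiently.

## A Proof that Algorithm 1 is Within $2.18\Lambda$

Let $B=\max_RD(R)$.

**THEOREM A.1.** *Algorithm 1 runs in polynomial time, and with probability at least 0.99 its output has surplus at least $B/2.18$. In that event the output scores at least $\mathrm{OPT}/(2.18\Lambda)$ under every admissible metric with $\Lambda<\infty$.*

*Proof.* If $B=0$, the output has surplus zero and $\mathrm{OPT}=0$. Otherwise $B$ is a multiple of $1/N$ in $(0,N]$, so one of the $N^2$ iterations uses the true value. Consider that iteration.

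Since $(\sigma_0+\sigma_i)/2$ equals $\sigma_0$ when $\sigma_i=\sigma_0$ and is zero otherwise, the rectangle of step 5 satisfies

$$F_\ell(\sigma,\tau)=\sigma_0\tau_0\big(D(R)+\ell\big).\tag{A.1}$$

The maximum of $F_\ell$ is therefore $\max_R|D(R)+\ell|\ge B+\ell=3K\ell$. With probability 0.99, step 4 gives $|D(R)+\ell|\ge3\ell$. Then either $D(R)\ge2\ell$ or $D(R)\le-4\ell$. In the second case, (2.1) shows that $R_1$ or $R_2$ has surplus at least $2\ell$. Finally $B/(2\ell)=(3K-1)/2<2.18$.

By (2.2), the output scores at least $s_0B/2.18$, while $\mathrm{OPT}\le s_1B$. ∎

## B Proof that the Factor $\Lambda$ is Necessary

We first bound OPT on the data set of Table 1 in terms of the independence number $\alpha$ of $G$.

**LEMMA B.1.** *Let $R=S\times T$ and $z=|S\cap T|$. Then $D(R)\le h\min(z,n/2)$, and $R$ contains at least $z^2/\alpha$ non-empty cells. For every $k\ge1$,*

$$hs_1\alpha\ \le\ \mathrm{OPT}\ \le\ h\max\Big\{(k+1)\alpha s_1,\ \frac n2\,s(\rho/k)\Big\}.$$

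*Proof.* Only diagonal cells have positive surplus, and $R$ contains $z$ of them, so $D(R)\le hz$. All non-zero surplus lies in the $n/2$ blocks $\{u,v\}^2$ with $uv\in M$. A rectangle containing both diagonal cells of a block contains the whole block, whose surplus is zero. Thus each block contributes at most $h$.

By Turán's theorem, the $z$ vertices of $S\cap T$ span at least $z(z/\alpha-1)/2$ edges. Each edge gives two cells of $R$. Together with the diagonal cells, this makes at least $z^2/\alpha$ non-empty cells. Each edge cell holds $b-a$ negative patterns, so

$$q(R)\ge(b-a)\,z\,(z/\alpha-1).\tag{B.1}$$

If $I$ is a maximum independent set, then $I\times I$ covers only positive patterns and has surplus $h\alpha$. It therefore scores $hs_1\alpha$.

For the upper bound we may assume $D(R)>0$. If $z\le(k+1)\alpha$, then $\phi(R)\le s_1hz\le h(k+1)\alpha s_1$. Otherwise (B.1) gives

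$$\frac{D(R)}{q(R)}\le\frac{hz}{(b-a)zk}=\frac\rho k,$$

and (2.2) gives $\phi(R)\le(hn/2)\,s(\rho/k)$. ∎

The requirement of a perfect matching costs little. Suppose we must distinguish $\alpha\ge A$ from $\alpha\le A_0$ in an arbitrary graph on $n$ vertices. Compute a maximal matching. The unmatched vertices are independent, so if there are more than $A_0$ of them the answer is already known. Otherwise delete them, which lowers $\alpha$ by at most $A_0$. By Lemma B.1, the values of OPT in the two cases are then separated by a factor of at least

$$\frac{(A-A_0)\,s_1}{\max\{(k+1)A_0s_1,\ (n/2)\,s(\rho/k)\}}.\tag{B.2}$$

We use the following fact. For every fixed $\delta>0$, it is NP-hard to distinguish $\alpha\ge(\beta-\delta)n$ from $\alpha\le\delta n$. This holds with $\beta=1-1/\sqrt2$ by the 2-to-2 Games Theorem [7], and with $\beta=1/2$ by the main theorem of [14].

**THEOREM B.1.** *Fix a prior $\rho=a/b$, an admissible metric and a constant $c<\Lambda$. Then OPT is NP-hard within $c$. This holds even if every cell has at most $b$ patterns and a rectangle of maximum surplus is supplied.*

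*Proof.* With $A=(\beta-\delta)n$ and $A_0=\delta n$, expression (B.2) equals

$$(2\beta-4\delta)\min\Big\{\frac1{2(k+1)\delta},\ \frac{s_1}{s(\rho/k)}\Big\},$$

where a zero denominator gives $\infty$. As $k$ grows, $s_1/s(\rho/k)$ tends to $\Lambda$. Choosing first $k$ large and then $\delta$ small makes the expression exceed any given constant below $2\beta\Lambda$. Now take $\beta=1/2$. The older value of $\beta$ gives $(2-\sqrt2)\Lambda$.

If $U$ contains one endpoint of each matching edge, then $D(U\times U)=h|M|$. This is the maximum by Lemma B.1, so the reduction can supply $U\times U$. ∎

To let the prior shrink with the input we need a gap that grows with $n$. We obtain it from the derandomized graph product of Alon, Feige, Wigderson and Zuckerman [1].

**THEOREM B.2.** *For FOIL gain with unrestricted prior and every fixed $\varepsilon\in(0,1)$, OPT is NP-hard within $(\ln N)^{1-\varepsilon}$.*

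*Proof.* Choose $\delta\le1/40$ with $\ln5/\ln(1/(3\delta))\le\varepsilon/2$. By [7], it is NP-hard to distinguish $\alpha(G)\ge n/4$ from $\alpha(G)\le\delta n$. Taking disjoint copies of $G$, we may assume that $n$ is a large perfect square.

A fixed power of the Margulis expander [6] gives a $d$-regular multigraph $H$ on the same vertices, with $d$ constant and all non-trivial eigenvalues at most $\delta d$ in absolute value. Consider walks of $t$ vertices in $H$. The fraction that stay inside a given set of density $\mu$ is at most $(\mu+2\delta)^t$, and it is at least $(\mu-2\delta)^t$ when $\mu>6\delta$ [1, 6].

Let $t=\lceil\ln\ln n/\ln(1/(3\delta))\rceil$. Form a graph $G'$ on the $n'=nd^{t-1}=n(\ln n)^{O(1)}$ walks, joining two distinct walks if their union contains an edge of $G$. A set of at least two walks is independent in $G'$ exactly when its union is independent in $G$. The two cases therefore become

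$$\alpha(G')\ge5^{-t}n'\ge A:=\tfrac15(\ln n)^{-\varepsilon/2}n'$$

and

$$\alpha(G')\le\max\{1,(3\delta)^tn'\}\le A_0:=n'/\ln n.$$

Apply (B.2) to $G'$ with $\rho=1/n$ and $k=1$. Here $\ln n\le s_1\le2\ln n$ and $s(\rho)=2\ln2$, so the denominator is at most $4n'$. The gap is at least

$$\tfrac1{20}(\ln n)^{1-\varepsilon/2}-\tfrac14.$$

For large $n$ we have $N\le n(n')^2\le n^4$, and the gap exceeds $(\ln N)^{1-\varepsilon}$. ∎

## C Proof that the Exponent for Gini is One Half

For a set of cells let $\chi=D^2/q$, with $0/0=0$. The reduction in Gini impurity is the between-group variance of the target. Multiplied by $N$, it is

$$g(R)=\frac{D(R)^2}{q(R)}+\frac{D(R)^2}{N-q(R)}=\chi(R)+\chi(R^c).$$

In this appendix $\mathrm{OPT}=\max_Rg(R)$, and $\chi^*$ is the maximum of $\chi$ over rectangles. By the Cauchy–Schwarz inequality, $\chi$ is subadditive on disjoint sets. Since $R^c=R_1\cup R_2$,

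$$\chi^*\le\mathrm{OPT}\le3\chi^*.\tag{C.1}$$

**THEOREM C.1.** *For Gini, a rectangle within factor $3\min(m,\sqrt{20N})$ can be found in randomized polynomial time. For every fixed rational prior and $\varepsilon\in(0,1/2)$, OPT is NP-hard within $m^{1-\varepsilon}$ and within $N^{1/2-\varepsilon}$.*

*Proof.* Let $R^*$ attain $\chi^*>0$ and put $q^*=q(R^*)$. We compute two candidates.

The first is the rectangle of largest $\chi$ within a single row. Sorting finds it, because $\chi$ is convex. Since $R^*$ has at most $\min(m,q^*)$ non-empty rows, subadditivity shows that this candidate has $\chi\ge\chi^*/\min(m,q^*)$.

The second is the output of Algorithm 1. By (2.1), $B\ge|D(R^*)|/2$. Hence this candidate has

$$\chi\ge\frac{D(R^*)^2}{4.36^2N}\ge\frac{\chi^*q^*}{20N}.$$

The better candidate has $\chi\ge\chi^*/\min(m,\sqrt{20N})$. The first claim follows from $g\ge\chi$ and (C.1).

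For hardness, take any graph on $n$ vertices. Replace each vertex by two adjacent twins, and each edge by all four edges between the corresponding twins. This preserves $\alpha$. Build the data set of Table 1 with the twin pairs as the matching, so that $m=2n$ and $N\le4bn^2$.

Let $\nu(R)\le q(R)$ count the non-empty cells of $R$. If $D(R)>0$, Lemma B.1 gives $D(R)^2/\nu(R)\le h^2\alpha$. Replacing each member of $T$ by its twin preserves $\nu(R)$ and negates $D(R)$, so the same bound holds when $D(R)<0$. Thus $\chi^*\le h^2\alpha$. A maximum independent set gives $\chi=h^2\alpha/a$. Therefore

$$h^2\alpha/a\le\mathrm{OPT}\le3h^2\alpha.$$

It is NP-hard to distinguish $\alpha\ge n^{1-\varepsilon/4}$ from $\alpha\le n^{\varepsilon/4}$ [19]. The resulting gap is $n^{1-\varepsilon/2}/(3a)$, which exceeds both stated factors for large $n$. ∎

The same exponents hold for entropy-based information gain at a fixed prior. That metric replaces $(r-\rho)^2$ in each group by the divergence $\mathrm{KL}(r\|\rho)$, which lies between $2(r-\rho)^2$ and $(r-\rho)^2/(\rho(1-\rho))$.

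## D Proof that the Relaxation Gives the Exact Threshold

Fix a rational prior and an admissible metric with $\Lambda<\infty$. For a matrix $w$ with entries in $[0,1]$, let $p(w)=\sum p_{ij}w_{ij}$, and define $q(w)$, $D(w)$ and $\phi(w)$ accordingly. Then $\phi$ is continuous and convex in $w$, and (2.2) still holds.

**DEFINITION D.1.** *A matrix $w$ is feasible if there are vectors $U_i,V_j$ and a unit vector $e$ with*

$$w_{ij}=\langle U_i,V_j\rangle,\qquad x_i:=\|U_i\|^2=\langle U_i,e\rangle,\qquad y_j:=\|V_j\|^2=\langle V_j,e\rangle,$$

*such that the four numbers $w_{ij}$, $x_i-w_{ij}$, $y_j-w_{ij}$ and $1-x_i-y_j+w_{ij}$ are non-negative for all $i,j$. Let SDP be the maximum of $\phi$ over feasible matrices. Let $\Gamma$ be the supremum of SDP/OPT over data sets with prior $\rho$ and $\mathrm{OPT}>0$.*

Indicator matrices of rectangles are feasible, so $\mathrm{SDP}\ge\mathrm{OPT}$. Averaging over all rectangles gives a strictly feasible point: its Gram matrix is positive definite, and all four numbers equal $1/4$.

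**THEOREM D.1.** *We have $\Gamma\le2.18\Lambda$. For every $c>\Gamma$, OPT can be estimated within factor $c$ in polynomial time.*

*Proof.* In $F_\ell$, substitute the unit vectors $e$ for $\sigma_0$ and $\tau_0$, $2U_i-e$ for $\sigma_i$, and $2V_j-e$ for $\tau_j$. Reading products as inner products gives $D(w)+\ell$. By Grothendieck's inequality [9] and (A.1), this is at most $K\max_R|D(R)+\ell|$.

By (2.1), $-2B\le D(R)\le B$. Taking $\ell=B/2$ gives $D(w)\le(3K-1)B/2$. Hence $\mathrm{SDP}\le2.18s_1B\le2.18\Lambda\,\mathrm{OPT}$.

Now fix $\eta>0$. There are finitely many pairs of non-negative rationals $(c_k,d_k)$, including $(0,0)$, with

$$(1-\eta)\,\psi(\rho+t)\le\max_k(c_kt-d_k)\le\psi(\rho+t)\qquad(0\le t\le1-\rho).$$

Near zero, a line through the origin with slope just below $s_0$ suffices. On the remaining interval $\psi$ is bounded away from zero, and finitely many slightly lowered supporting lines suffice.

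Maximizing each $c_kD(w)-d_kq(w)$ is a bounded, strictly feasible semidefinite program. The largest of these optima lies between $(1-\eta)\mathrm{SDP}$ and SDP. If every $D_{ij}$ is zero then $\mathrm{OPT}=0$. Otherwise $\mathrm{OPT}\ge s_0/N$, so it is enough to solve the programs to additive error $\eta s_0/N$. Taking $\eta$ small proves the claim. ∎

The converse uses two results.

*Unique Games Theorem* [15]. For every $\varepsilon\in(0,1/2)$ there is an $L$ for which the following problem is NP-hard. We are given a bipartite graph with edge set $E$ and a permutation $\pi_{uv}$ of $\{1,\dots,L\}$ for each edge. A labeling $\lambda$ satisfies $uv$ if $\lambda(v)=\pi_{uv}(\lambda(u))$. We must distinguish whether some labeling satisfies a $1-\varepsilon$ fraction of the edges or none satisfies more than an $\varepsilon$ fraction.

*Invariance principle* [12, Section 3]. Give $\{0,1\}^L$ independent coordinates of mean $x\in(0,1)$. Write $f:\{0,1\}^L\to[0,1]$ as a multilinear polynomial in the standardized bits $(X_l-x)/\sqrt{x(1-x)}$. Its *smoothing* $P$ multiplies each coefficient of degree $k$ by $(1-\gamma)^k$. The *influence* of $l$ on $P$ is the sum of the squared coefficients of the monomials containing $l$. For all $x,\gamma,\eta\in(0,1)$ there is a $\kappa>0$, independent of $L$, with the following property. If all influences on $P$ are at most $\kappa$, then $P$ evaluated at independent standard Gaussians has mean squared distance at most $\eta^2$ from $[0,1]$.

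**THEOREM D.2.** *For every constant $1\le c<\Gamma$, OPT is NP-hard within $c$.*

*Proof.* We follow the method of [16]. Fix a data set with $N_0$ patterns, at most $m_0$ levels per feature and optimum $\mathrm{OPT}_0$, together with a feasible $w$ such that $\phi(w)>c\,\mathrm{OPT}_0$. Throughout the proof, $\phi$ refers to this data set.

After mixing with the strictly feasible point and perturbing, we may assume that the four numbers of Definition D.1 are positive and rational. They define a distribution $\mu_{ij}$ on pairs of bits, with means $x_i,y_j$ and with $\Pr(1,1)=w_{ij}$.

Let $C$ be the convex hull of the indicator matrices of rectangles. By convexity, $\phi\le\mathrm{OPT}_0$ on $C$. By continuity there are rationals $\theta>0$ and $\eta\in(0,1)$ such that $\phi>c\theta$ within entrywise distance $3\eta$ of $w$, and $\phi\le\theta$ within entrywise distance $3\eta$ of $C$. Put $\gamma=\eta$, and take $\kappa$ valid for all the means $x_i,y_j$. Start from a unique game with

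$$\varepsilon\le\min\{\eta/4,\ \eta\gamma\kappa^2/(16m_0)\}.$$

*Construction.* Generate a pattern as follows.

1. Choose a left vertex $u$ and neighbors $v,v'$, giving each triple weight $\lfloor|E|/\deg u\rfloor$.
2. Choose a uniform pattern of the fixed data set. Keep its target, and let $(i,j)$ be its cell.
3. Draw $(X_l,Y_l)$ from $\mu_{ij}$ independently for $l=1,\dots,L$. Independently resample each bit from its marginal with probability $\gamma$.
4. Output the features $(v,i,X^{uv})$ and $(v',j,Y^{uv'})$. Here $X^{uv}$ has $X_l$ in position $\pi_{uv}(l)$, and likewise for $Y^{uv'}$.

All probabilities have a common denominator of polynomial size. Listing the outcomes with multiplicity therefore gives a data set of polynomial size $N$ and prior exactly $\rho$. Given $u$, the vertices $v,v'$ are independent uniform neighbors. Each edge appears as $uv$ with probability at most $2/|E|$.

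Describe a rectangle of the new data set by indicator functions $f_{v,i}$ and $g_{v,j}$ on $\{0,1\}^L$. Put $f_{u,i}(X)=\mathbb E_vf_{v,i}(X^{uv})$, and define $g_{u,j}$ likewise. The rectangle scores $(N/N_0)\phi(Z)$, where

$$Z=\mathbb E_uZ^u,\qquad Z^u_{ij}=\mathbb E\big[f_{u,i}(X)\,g_{u,j}(Y)\big].$$

*Nearly satisfiable games.* Let $f_{v,i}$ and $g_{v,j}$ read coordinate $\lambda(v)$, where $\lambda$ satisfies a $1-\varepsilon$ fraction of the edges. With probability at least $1-4\varepsilon$ both sampled edges are satisfied, and the bits read are $X_{\lambda(u)}$ and $Y_{\lambda(u)}$. Hence $|Z_{ij}-w_{ij}|\le2\gamma+4\varepsilon\le3\eta$, and $\phi(Z)>c\theta$.

*Games of value at most $\varepsilon$.* Consider any rectangle. Let $P$ and $Q$, with the same subscripts, be the smoothings of the functions $f$ and $g$. Call $u$ *bad* if some label has influence above $\kappa$ on some $P_{u,i}$ or $Q_{u,j}$. Give each bad $u$ such a label $l$.

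Influences are convex and at most one. So for at least a $\kappa/2$ fraction of the neighbors $v$, the label $\pi_{uv}(l)$ has influence at least $\kappa/2$ on one of the polynomials of $v$. The influences on each polynomial sum to at most $\max_kk(1-\gamma)^{2k}\le1/\gamma$. Thus $v$ has at most $4m_0/(\gamma\kappa)$ such labels. Choosing one at random satisfies the sampled edge with probability at least $\Pr[u\text{ bad}]\,\gamma\kappa^2/(8m_0)$. That probability is at most $2\varepsilon$, so $\Pr[u\text{ bad}]\le\eta$.

Now suppose $u$ is not bad. The unit vectors

$$U_i'=\frac{U_i-x_ie}{\sqrt{x_i(1-x_i)}},\qquad V_j'=\frac{V_j-y_je}{\sqrt{y_j(1-y_j)}}$$

have inner product $r_{ij}$ equal to the correlation of the two bits under $\mu_{ij}$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_L$. Let $A_i$ be $P_{u,i}$ evaluated at $(\langle U_i',\xi_l\rangle)_l$, and let $A_j'$ be $Q_{u,j}$ evaluated at $(\langle V_j',\xi_l\rangle)_l$. Resampling in step 3 has exactly the effect of smoothing. Writing hats for coefficients and expanding in monomials gives

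$$Z^u_{ij}=\sum_{J\subseteq\{1,\dots,L\}}\widehat P_{u,i}(J)\,\widehat Q_{u,j}(J)\,r_{ij}^{|J|}=\mathbb E[A_iA_j'].$$

Each of $A_i$ and $A_j'$ has second moment at most one. By the invariance principle and Cauchy–Schwarz, clipping both to $[0,1]$ changes the last expectation by at most $2\eta$. The matrix of clipped expectations lies in $C$, because the clipped values can serve as independent inclusion probabilities for the rows and columns.

Averaging over $u$ puts $Z$ within $3\eta$ of $C$, so $\phi(Z)\le\theta$. The threshold $\theta N/N_0$ therefore separates the two cases by the factor $c$. ∎
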